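# Optimal Convergence of Matrix Hypergradient Descent under a Doubling Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypergradient descent with null steps is known to converge at the rate $o(1/K)$ on globally smooth convex functions whose curvature vanishes at the minimizer. We show that a matrix variant converges much faster, without momentum or line search. We assume that the convex objective is *$M$-doubling*: stretching the vector from a minimizer by the factor $1+1/M$ at most doubles the optimality gap. Convex polynomials and convex analytic functions that attain their minimum have this property, however flat the minimum is. The method needs a learning rate at most $1/(32M)$ and a small enough initial stepsize. It uses one function and subgradient evaluation per iteration.

Suppose that on a level set the curvature is bounded by an unknown matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and let $R$ be the initial distance to the minimizer. For fixed $M$, and up to an additive logarithm, the method reaches accuracy $\varepsilon$ in
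$$O\Big(\sum_{j=1}^n\log\Big(1+\frac{\lambda_jR^2}{j^2\varepsilon}\Big)\Big)$$
iterations. This bound contains both Nesterov's $O(1/K^2)$ rate and the $O(n\log(1/\varepsilon))$ complexity of cutting-plane methods, and it improves on them when the spectrum decays. On doubling functions the same method attains $O(K^{-2/(1-p)})$ when $\|\nabla^2f\|\le\Gamma(f-f^\star)^p$ with $p<1$, and it converges linearly with no smoothness assumption. For fixed $M\ge4096$, a lower bound shows that the spectral rate is optimal among deterministic first-order methods for flat and for polynomially decaying spectra. The constants are polynomial in $M$ and are large.

## 1 Introduction

### 1.1 Problem Background

Hypergradient descent learns its stepsize by differentiating the progress of the last step. In the monotone Online Scaled Gradient Method with Hypergradients (OSGM-H), a scheduler proposes a step and a null step discards any proposal that increases the objective.

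Yu and Bao [1] study this method with a scalar stepsize on objectives whose Hessian vanishes at the minimizer. They obtain an $o(1/K)$ rate and observe almost linear convergence on the losses $\|Ax-b\|^6$ and $\|Ax-b\|^8$. They ask whether global smoothness can be dropped, and which rate $K^{-q}$ corresponds to the bound $\|\nabla^2f\|\le\Gamma(f-f^\star)^p$.

Two features limit their scheduler. Its stepsize grows by at most a constant per iteration, whereas a flat minimum calls for geometric growth. Also, one scalar cannot serve an objective such as $x_1^2+x_2^4$, which is stiff in one direction and flat in another. A matrix stepsize with relative updates has neither limitation, which leads to the following question.

> *Can hypergradient feedback and null steps, with no momentum and no global smoothness, make gradient descent as fast as any first-order method?*

We answer it affirmatively for a matrix variant of OSGM-H on doubling convex functions.

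### 1.2 Previous work

**Hypergradient methods.** The analyses in [2, 3] update the stepsize by Euclidean online gradient descent. They give $O(1/K)$ rates for smooth convex functions and local superlinear rates in the strongly convex case. Matrix stepsizes are also learned from hypergradients in [4].

**Acceleration by stepsizes.** Predetermined nonnegative scalar stepsizes cannot beat the exponent $\log_2(1+\sqrt2)$ on smooth convex functions [5]. Adaptive scalar stepsizes give nearly linear local convergence under fourth-order growth [6].

**Optimal methods.** Momentum gives the optimal dimension-free rates on all convex functions with Lipschitz or Hölder gradient [7]. Cutting-plane methods need $O(n\log(1/\varepsilon))$ oracle calls [8], and randomized data structures bring the cost of a call to $O(n^2)$ [9]. Momentum combined with an online-learned Hessian gives $O(\min\{K^{-2},\sqrt{n\log K}\,K^{-5/2}\})$ [10]. Rates that improve with spectral decay are classical for conjugate gradients on quadratics [11]; see [12] for a recent treatment. We know of no earlier method with the spectral bound of this paper beyond quadratics.

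**Closest work.** Shor's space dilation method [13, Chapter 3] converges linearly under the condition $\langle\nabla f(x),x-x^\star\rangle\le M(f(x)-f^\star)$, which is essentially our doubling condition. Its steps use the value $f^\star$, and ours do not. Our matrix update is related to damped and line-search-free BFGS [14], and our determinant argument descends from Powell's [15]. The lower bound adapts the resisting oracle of [8] and the smoothing idea of [16].

### 1.3 Contributions

We analyze one algorithm on $M$-doubling convex functions, with learning rate $1/(32M)$ and a small initial stepsize $\alpha_1$. It is given no smoothness constant, exponent or spectrum. Up to factors polynomial in $M$ and an additive term $\log(R^2/(\alpha_1\varepsilon))$, it satisfies all of the following bounds (Theorem 2).

| Assumption in addition to doubling | Iterations for accuracy $\varepsilon$ |
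|---|---|
| curvature at most $A$ on a level set | $\sum_j\log\big(1+\lambda_j(A)R^2/(j^2\varepsilon)\big)$ |
| curvature at most $\Gamma(f-f^\star)^p$ on a level set, $p<1$ | $(1-p)^{-1}\sqrt\Gamma R\,\varepsilon^{-(1-p)/2}$ |
| $\nu$-Hölder gradient with constant $L$ | $(LR^{1+\nu}/\varepsilon)^{2/(1+3\nu)}$ |
| none | $n\log(c_f/\varepsilon)$, with $c_f$ explicit |

For this variant and this class, the second row answers both questions of [1], with the optimal exponent $q=2/(1-p)$. The last row gives linear convergence on every convex polynomial or convex analytic function with a minimizer. Section 3 gives examples and the lower bound. We make no new claim about the scalar algorithm of [1].

## 2 Convergence Behavior of Matrix OSGM-H under Doubling

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $\|x\|_H^2=\langle x,Hx\rangle$. The level sets are $D_\theta=\{x:f(x)-f^\star\le\theta\}$, and the gap of the iterate $x^k$ is $\delta_k=f(x^k)-f^\star$. A vector $g$ is an *$e$-subgradient* at $x$ if $f(y)\ge f(x)+\langle g,y-x\rangle-e$ for all $y$.

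### 2.2 Monotone Matrix OSGM-H Algorithm

At a point $x$ with gradient $g$, consider the feedback $h(P)=(f(x-Pg)-f(x))/N$ with a fixed normalization $N$. Its gradient over symmetric matrices is $-(g\tilde g^\top+\tilde gg^\top)/(2N)$, where $\tilde g=\nabla f(x-Pg)$. A mirror descent step for the regularizer $-\log\det P$ adds $2\eta\nabla h(P)$ to $P^{-1}$. We use this step with a damping term of second order in $\eta$:
$$Q(g,\tilde g):=-\eta\,(g\tilde g^\top+\tilde gg^\top)+8\eta^2(gg^\top+\tilde g\tilde g^\top).$$
A scalar factor $\alpha_k$, driven by the normalized decrease, adjusts all directions at once.

**Algorithm 1** Monotone matrix OSGM-H

**Require:** point $x^1$, subgradient $g_1\in\partial f(x^1)$, stepsize $\alpha_1>0$, learning rate $\eta>0$. Set $H_1=I$.

For $k=1,2,\dots$, stopping if $g_k=0$:

1. Set $P_k=\alpha_kH_k^{-1}$, $N_k=\|g_k\|_{P_k}^2$ and $x^{k+1/2}=x^k-P_kg_k$. Evaluate $f(x^{k+1/2})$ and $\tilde g_k\in\partial f(x^{k+1/2})$.
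2. *Accepted step.* If $f(x^{k+1/2})\le f(x^k)-\eta N_k$, set $(x^{k+1},g_{k+1})=(x^{k+1/2},\tilde g_k)$ and $S_k=N_k$.
3. *Null step.* Otherwise set $(x^{k+1},g_{k+1})=(x^k,g_k)$ and $S_k=N_k+\|\tilde g_k\|_{P_k}^2$.
4. With $a_k=(f(x^k)-f(x^{k+1}))/N_k$, update
$$H_{k+1}=H_k+\frac{\alpha_k}{S_k}Q(g_k,\tilde g_k),\qquad \alpha_{k+1}=\big(1+\eta^3(a_k-\eta)\big)^2\alpha_k .$$

The matrix update has rank at most two, so an iteration costs $O(n^2)$ arithmetic operations. By convexity $a_k\in[\eta,1]$ at accepted steps, and $a_k=0$ at null steps.

### 2.3 Mathematical Background

Let $f:\mathbb R^n\to\mathbb R$ be convex, let $x^\star$ be a minimizer, and let $R\ge\|x^1-x^\star\|$. We suppose $\delta_1>0$.

**Definition 1 (Doubling).** *For $M\ge1$, the function $f$ is $M$-doubling if*
$$f\Big(x+\frac{x-x^\star}{M}\Big)-f^\star\le2\,\big(f(x)-f^\star\big)\qquad\text{for all }x\in D_{\delta_1}.$$

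This condition is affine invariant and involves no derivatives. It differs from the self-boundedness of [1]. The function $x^2$ is doubling but not self-bounded, and the reverse holds for $e^{-1/x^2}$ near zero.

We assume throughout this section that:

- $f$ is $M$-doubling;
- $0<\eta\le1/(32M)$;
- $0<\alpha_1\le\eta^5\delta_1/\|g_1\|^2$.

Any positive lower bound on $\delta_1$ suffices to choose $\alpha_1$, and a smaller $\alpha_1$ costs only a logarithm.

**Definition 2 (Local smoothness).** *For $A\succ0$, the function $f$ is $A$-smooth on $D_\theta$ if it is differentiable there and $\|\nabla f(x)-\nabla f(y)\|_{A^{-1}}\le\|x-y\|_A$ for all $x,y\in D_\theta$.*

For twice differentiable $f$, it suffices that $\nabla^2f\preceq A$ on $D_\theta$. Trial points may leave this set.

### 2.4 Convergence Analysis

The source of acceleration is the following observation. Near a point $x$, subgradients correlate positively with $x-x^\star$. The hypergradient step therefore shortens this unknown vector in the learned metric, and doubling ensures that the damping does not undo the gain.

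**Lemma 1 (The update shortens the distance to the minimizer).** *Let $x\in D_{\delta_1}$. If one of $g,\tilde g$ is a subgradient at $x$ and the other is an $e$-subgradient at $x$, then*
$$\big\langle x-x^\star,\,Q(g,\tilde g)(x-x^\star)\big\rangle\le-\eta\,(f(x)-f^\star)^2+e^2/4 .$$

To apply the lemma, put $C_k=\langle g_k,P_k\tilde g_k\rangle$. Convexity gives
$$C_k\le f(x^k)-f(x^{k+1/2})\le N_k. \tag{1}$$
Let $e_k=N_k$ at accepted steps and $e_k=N_k-C_k$ at null steps. At an accepted step, $g_k$ is an $e_k$-subgradient at $x^{k+1}$ because $f(x^k)\ge f(x^{k+1})$. At a null step, $\tilde g_k$ is an $e_k$-subgradient at $x^{k+1}$ by (1). So Lemma 1 always applies at $x^{k+1}$. In both cases
$$e_k^2\le2N_kS_k\le2S_k^2, \tag{2}$$
where for null steps we apply Cauchy–Schwarz to $e_k=\langle g_k-\tilde g_k,P_kg_k\rangle$.

**Lemma 2 (One-step matrix estimates).** *Every $H_k$ is positive definite. At accepted steps $N_{k+1}\le N_k/(3\eta^2)$, and at null steps $N_{k+1}\le N_k-2\eta^2e_k^2/S_k$. At every step,*
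$$\log\frac{\det H_{k+1}}{\det H_k}+\frac{3}{2\eta^2}\log\frac{\alpha_{k+1}}{\alpha_k}\ge\frac{\eta^2}{2}. \tag{3}$$

Next define the weights
$$\sigma_k:=\eta^{-3}\sqrt{\alpha_1}+\sum_{j<k}a_j\sqrt{\alpha_j}=\eta^{-3}\sqrt{\alpha_k}+\eta\sum_{j<k}\sqrt{\alpha_j}. \tag{4}$$
The second equality follows by summing $\sqrt{\alpha_{j+1}}-\sqrt{\alpha_j}=\eta^3(a_j-\eta)\sqrt{\alpha_j}$. Our potential is
$$\mathcal E_k:=\|x^k-x^\star\|_{H_k}^2+\frac{\alpha_kN_k}{8\eta^2}+\frac\eta8\,\sigma_k^2\,\delta_k .$$
It has the form of Nesterov's potential, with the learned metric in place of the auxiliary sequence.

**Theorem 1 (One-step descent inequality).** *For every $k$,*
$$\mathcal E_{k+1}\le\mathcal E_k-\frac{\eta\,\alpha_k\,\delta_{k+1}^2}{2S_k}.$$

Summing this inequality and (3) reduces the iteration count to a determinant.

**Lemma 3 (Summed bounds).** *Let $\theta_k=\min\{\delta_1,16R^2/(\eta\sigma_k^2)\}$. Then $\delta_k\le\theta_k$ and $N_k\le\eta^{-3}\theta_k$ for all $k$. If $\delta_{K+1}\ge\varepsilon>0$, then*
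$$\Big(\sum_{k\le K}\sqrt{\alpha_k}\Big)^2\le\frac{16R^2}{\eta^3\varepsilon},\qquad\sum_{k\le K}\frac{\alpha_k}{S_k}\le\frac{4R^2}{\eta\varepsilon^2}, \tag{5}$$
$$K\le\frac2{\eta^2}\log\det H_{K+1}+\frac3{\eta^4}\log\frac{R^2}{\alpha_1\varepsilon}. \tag{6}$$

No smoothness has been used so far. It enters only when we bound the determinant. Since $8\eta^2\le\eta$, we have $Q(g,\tilde g)\preceq\eta(g-\tilde g)(g-\tilde g)^\top$, and hence
$$H_{K+1}\preceq I+\sum_{k\le K}\alpha_kw_kw_k^\top,\qquad w_k:=\sqrt{\eta/S_k}\,(g_k-\tilde g_k). \tag{7}$$

**Lemma 4 (Local smoothness suffices).** *If $f$ is $A$-smooth on $D_{2\theta_k}$, then $\|w_k\|_{A^{-1}}^2\le32/\eta^2$, wherever the trial point lies.*

**Convergence rate.** Combining these estimates gives the main result.

**Theorem 2 (Convergence rates).** *Under the assumptions of Section 2.3, if $f(x^{K+1})-f^\star\ge\varepsilon>0$, then*
$$K\le\frac{2\Phi}{\eta^2}+\frac3{\eta^4}\log\frac{R^2}{\alpha_1\varepsilon}$$
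*for each of the following values of $\Phi$ whose hypothesis holds.*

**(a)** *If $f$ is $A$-smooth on $D_{2\delta_1}$ and $A$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n$,*
$$\Phi=\sum_{j=1}^n\log\Big(1+\frac{512\,\lambda_jR^2}{\eta^5j^2\varepsilon}\Big).$$

**(b)** *If $0\le p<1$ and $f$ is $\Gamma\theta^pI$-smooth on $D_\theta$ for every $\theta\in(0,2\delta_1]$,*
$$\Phi=\frac{32\sqrt\Gamma R}{\eta^{5/2}(1-p)}\;\varepsilon^{-(1-p)/2}.$$

**(c)** *If $0\le\nu\le1$ and $\|g-g'\|\le L\|x-x'\|^\nu$ whenever $x\ne x'$, $g\in\partial f(x)$ and $g'\in\partial f(x')$,*
$$\Phi=\frac{32}{\eta^3}\Big(\frac{LR^{1+\nu}}{\varepsilon}\Big)^{2/(1+3\nu)}.$$

**(d)** *With no further hypothesis, and with $r>0$ the radius of a ball about $x^\star$ contained in $D_{\delta_1}$,*
$$\Phi=n\log\Big(1+\frac{R^2\delta_1^2}{\eta^7n\,r^2\varepsilon^2}\Big).$$

Two cases of (a) are worth recording. Fix $M$ and take $\eta=1/(32M)$.

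*Flat spectrum.* If $A=LI$, then $\|g_1\|^2\le2L\delta_1$ (see Appendix A.5), so $\alpha_1=\eta^5/(2L)$ is admissible. We have
$$\sum_{j\le n}\log\Big(1+\frac{X^2}{j^2}\Big)\le\int_0^n\log\Big(1+\frac{X^2}{t^2}\Big)dt=n\log\Big(1+\frac{X^2}{n^2}\Big)+2X\arctan\frac nX ,$$
which is $O(n\log(1+X/n))$. For $\varepsilon\le LR^2$, the iteration count is therefore
$$O_M\Big(n\log\Big(1+\frac1n\sqrt{LR^2/\varepsilon}\Big)\Big). \tag{8}$$
This is Nesterov's complexity in high dimension and the cutting-plane complexity at high accuracy.

*Decaying spectrum.* If $\lambda_j\le Lj^{-s}$ with $s\ge0$, the same choice of $\alpha_1$ and the same integral comparison give, in every dimension,
$$f(x^{K+1})-f^\star=O_{M,s}\big(LR^2/K^{2+s}\big). \tag{9}$$

The proofs are in Appendix A.

## 3 Examples & Lower Bounds

**Proposition 1 (Doubling functions).** *Each of the following convex functions is doubling, provided it has a minimizer.*

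1. *A polynomial of degree $d$, with $M=2d^2$.*
2. *The loss $\|Bx-b\|_s^s$ with $s>1$, with $M$ depending only on $s$.*
3. *A function with $c_1|x-x^\star|^s\le f(x)-f^\star\le c_2|x-x^\star|^s$ for all $x$, where $|\cdot|$ is any norm and $c_1>0$, with $M=2^sc_2/c_1$.*
4. *A real-analytic function, with $M$ depending on $f$ and $\delta_1$.*

By Theorem 2(d), a convex polynomial with a minimizer is thus minimized in $O((d^4n+d^8)\log(1/\varepsilon))$ iterations. Its coefficients, its degeneracy and the initialization affect only the argument of the logarithm. This covers the regression losses tested in [1].

Doubling does not make the problem so easy that these rates can be improved.

**Theorem 3 (Lower bound).** *Fix a deterministic method that queries values and gradients, a matrix $A\succ0$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, a radius $R>0$ and an integer $1\le m\le n$. There is a convex, globally $A$-smooth, $4096$-doubling function with $f^\star=0$ and $\|x^1-x^\star\|\le R$ whose value at the $k$-th query is at least*
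$$\frac{\lambda_mR^2}{2m^2}\,1024^{-\lceil k/m\rceil}\qquad\text{for every }k.$$

This has three consequences.

- **The bound (8) is optimal** for fixed $M\ge4096$ and $\kappa:=LR^2/\varepsilon\ge2048$. Take $m=\min\{n,\lfloor\sqrt{\kappa/2048}\rfloor\}$.
- **The rate (9) is optimal** for fixed $M\ge4096$ when $\lambda_j=Lj^{-s}$ and $K<n$. Take $m=K+1$.
- **The exponent $2/(1-p)$ is optimal** among dimension-free bounds once $M\ge4096^{s}$, where $s=1/(1-p)$. Take $A=LI$ and $m=K+1$, and replace $f$ by $f^s$, whose oracle is computable from that of $f$. Since $\|\nabla f\|^2\le2Lf$, the chain rule gives the hypothesis of (b) with $\Gamma=s(2s-1)L$. Doubling follows from (12) and (14) in Appendix B.

## 4 Future Work

The main question left open is whether doubling can be removed. Momentum and cutting-plane methods do not need it. Our essential use of it is in Lemma 1, where the hypergradient term has to dominate the damping.

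The learning rate requires an upper bound on $M$, and the constants are far too large to predict practical performance. We report no experiments. A rule that tunes $\eta$ from the observed feedback would be the natural next step. Objectives without a minimizer, such as separable logistic regression, are also outside the analysis.

## 5 Conclusion

On doubling convex functions, a damped hypergradient step on the inverse stepsize matrix shortens the vector to the minimizer, and this effect can replace momentum. Null steps are paid for by the growth of a determinant. Bounding that one determinant gives an accelerated spectral rate, the optimal exponent under vanishing curvature, and linear convergence without smoothness.

## Appendix

## A Proof of results in Section 2

In one-step arguments we drop the index $k$ and write $+$ for $k+1$.

### A.1 Proof of Lemma 1

Since $Q$ is symmetric in its arguments, we may assume that $g$ is the exact subgradient. Put $z=x-x^\star$, $\delta=f(x)-f^\star$, $\xi=\langle g,z\rangle$ and $\zeta=\langle\tilde g,z\rangle$. The subgradient inequalities at the points $x^\star$ and $x+z/M$ give
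$$\delta\le\xi\le M\delta,\qquad\delta-e\le\zeta\le M(\delta+e).$$
We must bound $\psi=8\eta^2\xi^2+8\eta^2\zeta^2-2\eta\xi\zeta$. It is convex in $\zeta$, so it suffices to check the two endpoints. From $\eta M\le1/32$ we have
$$8\eta^2\delta^2\le8\eta^2\xi^2\le\eta\xi\delta/4 .$$

At $\zeta=\delta-e$, use $\zeta^2\le\delta^2+e^2$ and $2\eta\xi e\le8\eta^2\xi^2+e^2/8$. Then
$$\psi\le\big(\tfrac34-2\big)\eta\xi\delta+\big(8\eta^2+\tfrac18\big)e^2\le-\eta\delta^2+e^2/4 .$$

At $\zeta=M(\delta+e)$, use $8\eta^2\zeta^2\le\eta M\delta^2/2+e^2/64$ and $\xi\zeta\ge M\xi\delta$. Then
$$\psi\le\big(\tfrac14+\tfrac12-2\big)\eta M\xi\delta+e^2/64\le-\eta\delta^2+e^2/4 .\qquad\blacksquare$$

### A.2 Proof of Lemma 2

Assume inductively that $H\succ0$. Put
$$u=\sqrt{\alpha/S}\,H^{-1/2}g,\qquad v=\sqrt{\alpha/S}\,H^{-1/2}\tilde g,\qquad E=Q(u,v).$$
Then $H_+=H^{1/2}(I+E)H^{1/2}$. Let $s=\|u\|^2=N/S\le1$ and $c=\langle u,v\rangle=C/S$. We have $\|u\|^2+\|v\|^2\ge1$, with equality at null steps. We can also write
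$$E=UJU^\top,\qquad U=[u\;\;v],\qquad J=\begin{pmatrix}8\eta^2&-\eta\\-\eta&8\eta^2\end{pmatrix}.$$

**Step 1: Definiteness and accepted steps.** Expanding $(u/2-2\eta v)(u/2-2\eta v)^\top\succeq0$ gives
$$I+E\succeq\tfrac34I+4\eta^2vv^\top .$$
Hence $H_+\succ0$ and $v^\top(I+E)^{-1}v\le1/(4\eta^2)$. At an accepted step,
$$N_+=\frac{\alpha_+}{\alpha}\,N\,v^\top(I+E)^{-1}v\le\frac{(1+\eta^3)^2N}{4\eta^2}\le\frac N{3\eta^2}.$$

**Step 2: Null steps.** Here $\|U\|\le1$ and $E\succeq-\eta I$. Therefore
$$(I+E)^{-1}=I-E+E(I+E)^{-1}E\preceq I-E+\frac{E^2}{1-\eta}.$$
Since $Eu=UJ(s,c)^\top$ and $\|J\|\le5\eta/4$, we have $\|Eu\|^2/(1-\eta)\le2\eta^2(s^2+c^2)$. The failed test and (1) give $c\le\eta s$, so
$$u^\top Eu=8\eta^2(s^2+c^2)-2\eta sc\ge6\eta^2(s^2+c^2).$$
It follows that
$$u^\top(I+E)^{-1}u\le s-4\eta^2(s^2+c^2)\le s-2\eta^2(s-c)^2 .$$
Multiplying by $S$ and using $\alpha_+\le\alpha$ gives $N_+\le N-2\eta^2e^2/S$.

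**Step 3: The determinant.** We have $\det J\ge-\eta^2$ and $0\le\det(U^\top U)\le\|v\|^2$. By (1), $c\le a+\eta$ at both kinds of step. Thus
$$\det(I+E)=1+\operatorname{tr}E+\det J\,\det(U^\top U)\ge1+7\eta^2-2\eta c\ge1+5\eta^2-2\eta a .$$
Apply $\log(1+t)\ge t-t^2$, valid for $t\ge-1/2$, to this bound and to the update of $\alpha$:
$$\log\det(I+E)\ge\eta^2-3\eta(a-\eta),\qquad\frac12\log\frac{\alpha_+}\alpha\ge\eta^3(a-\eta)-\eta^6 .$$
The first inequality uses $(5\eta^2-2\eta a)^2\le\eta^2+\eta a$. Adding $3/\eta^2$ times the second inequality to the first bounds the left side of (3) below by $\eta^2-3\eta^4\ge\eta^2/2$. $\blacksquare$

### A.3 Proof of Theorem 1

Write $z=x-x^\star$. Lemma 1, applied at the new iterate, gives
$$\|z_+\|_{H_+}^2\le\|z_+\|_H^2-\frac{\eta\alpha\delta_+^2}{S}+\frac{\alpha e^2}{4S}. \tag{10}$$

**Step 1: Null steps.** The quantities $z$, $\sigma$ and $\delta$ do not change. By Lemma 2 and $\alpha_+\le\alpha$, the term $\alpha N/(8\eta^2)$ decreases by at least $\alpha e^2/(4S)$. Adding this to (10) proves the claim.

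**Step 2: Accepted steps.** Now $e=S=N$ and $\delta-\delta_+=aN$. Moreover,
$$\|z_+\|_H^2=\|z\|_H^2-2\alpha\langle g,z\rangle+\alpha N\le\|z\|_H^2+\alpha N .$$
This increment and the last term of (10) add up to $5\alpha N/4$, which is less than the old term $\alpha N/(8\eta^2)$. By Lemma 2, the new term satisfies
$$\frac{\alpha_+N_+}{8\eta^2}\le\frac{(1+\eta^3)^2\alpha N}{24\eta^4}\le\frac{\alpha N}{16\eta^4}.$$
Consequently,
$$\mathcal E_+-\mathcal E\le-\frac{\eta\alpha\delta_+^2}N+\frac{\alpha N}{16\eta^4}+\frac\eta8(\sigma_+^2-\sigma^2)\delta_+-\frac\eta8\sigma^2aN. \tag{11}$$

**Step 3: Absorb the positive terms.** By (4), $\sqrt\alpha\le\eta^3\sigma$. Since $a\ge\eta$,
$$\frac{\alpha N}{16\eta^4}\le\frac\eta{16}\sigma^2aN .$$
Next, $\sigma_+=\sigma+a\sqrt\alpha$ and $a\le1$. With the arithmetic–geometric mean inequality, this gives
$$\frac\eta8(\sigma_+^2-\sigma^2)\delta_+\le\frac{\eta(2+\eta^3)}8\,a\sqrt\alpha\,\sigma\delta_+\le\frac\eta{\sqrt8}\sqrt{a\alpha}\,\sigma\delta_+\le\frac{\eta\alpha\delta_+^2}{2N}+\frac\eta{16}\sigma^2aN .$$
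Substituting both bounds into (11) proves the claim. $\blacksquare$

### A.4 Proof of Lemma 3

**Step 1: The gap.** The condition on $\alpha_1$ gives $N_1\le\eta^5\delta_1$. Since $\delta_1\le\|g_1\|R$, it also gives $\alpha_1\delta_1\le\eta^5R^2$. Hence
$$\mathcal E_1\le R^2+\frac{\alpha_1N_1}{8\eta^2}+\frac{\alpha_1\delta_1}{8\eta^5}\le2R^2 .$$
By Theorem 1, $\eta\sigma_k^2\delta_k\le16R^2$. Together with $\delta_k\le\delta_1$, this gives $\delta_k\le\theta_k$.

**Step 2: The bound on $N_k$.** It holds for $k=1$ because $N_1\le\delta_1\le\theta_1$. A null step leaves $\theta_k$ unchanged and does not increase $N_k$. At an accepted step, $N_k\le\delta_k/\eta$ and $\sigma_{k+1}\le(1+\eta^3)\sigma_k$. Lemma 2 then gives $N_{k+1}\le\theta_k/(3\eta^3)\le\theta_{k+1}/\eta^3$.

**Step 3: The sums.** Suppose $\delta_{K+1}\ge\varepsilon$. Then $\sigma_{K+1}^2\le16R^2/(\eta\varepsilon)$, and (4) yields the first bound in (5). The second follows by summing Theorem 1, since $\delta_{k+1}\ge\varepsilon$ for $k\le K$. Finally, (4) gives $\alpha_{K+1}\le\eta^6\sigma_{K+1}^2\le R^2/\varepsilon$, so summing (3) proves (6). $\blacksquare$

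### A.5 Proof of Lemma 4

Write $\theta=\theta_k$ and $x=x^{k+1}\in D_\theta$. One of $g_k,\tilde g_k$ equals $g=\nabla f(x)$. The other, which we call $g'$, is an $e_k$-subgradient at $x$. We claim that
$$\|g-g'\|_{A^{-1}}^2\le\max\{2e_k,\;16e_k^2/\theta\}.$$
The claim is invariant under linear changes of variables, so we take $A=I$.

**Step 1: A local upper model.** The inequality
$$f(x+w)\le f(x)+\langle g,w\rangle+\tfrac12\|w\|^2$$
holds when $x+w\in D_{2\theta}$. It therefore holds whenever its right side is less than $f^\star+2\theta$. Indeed, the right side is convex in $w$, so it stays below $f^\star+2\theta$ along the segment from $x$ to $x+w$, and $f$ cannot reach that value on the segment.

Taking $w=-g$ gives $\|g\|^2\le2\theta$. The model is thus valid for all $\|w\|\le\sqrt\theta/2$, because $\sqrt2/2+1/8<1$.

**Step 2: Compare with the lower model.** Since $f(x+w)\ge f(x)+\langle g',w\rangle-e_k$, we obtain
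$$\|g-g'\|\le e_k/t+t/2\qquad\text{for }0<t\le\sqrt\theta/2 .$$
If $2e_k\le\theta/4$, the infimum over $t$ is $\sqrt{2e_k}$. Otherwise $t=\sqrt\theta/2$ gives at most $4e_k/\sqrt\theta$. This proves the claim.

By (2) and Lemma 3,
$$\|w_k\|_{A^{-1}}^2\le\eta\max\{2\sqrt2,\;32N_k/\theta_k\}\le32/\eta^2 .\qquad\blacksquare$$

### A.6 Proof of Theorem 2

By (6), it suffices to show that $\log\det H_{K+1}\le\Phi$. Put $U_k=\sum_{j\le k}\sqrt{\alpha_j}$.

**Part (a).** Let $Z$ be the matrix with columns $\sqrt{\alpha_k}A^{-1/2}w_k$. Its nuclear norm is at most the sum of its column norms, which is at most $\sqrt{32}\,U_K/\eta$ by Lemma 4. By (5), its $j$-th largest singular value therefore satisfies
$$s_j^2\le\frac{512R^2}{\eta^5j^2\varepsilon}.$$
Fiedler's inequality [17] states that $\det(X+Y)\le\prod_j(x_j+y_j)$ for positive semidefinite $X$ and $Y$ with eigenvalues $x_1\le\dots\le x_n$ and $y_1\ge\dots\ge y_n$. With (7), it gives
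$$\det H_{K+1}\le\det A\cdot\det(A^{-1}+ZZ^\top)\le\prod_{j=1}^n(1+\lambda_js_j^2).$$

**Part (b).** By (7) and Hadamard's inequality,
$$\log\det H_{K+1}\le\sum_{k\le K}\log(1+\alpha_k\|w_k\|^2)\le\sum_{k\le K}\sqrt{\alpha_k}\,\|w_k\| .$$
Lemma 4 gives $\|w_k\|^2\le32\eta^{-2}\Gamma(2\theta_k)^p$. By (4), $\sigma_k\ge\eta U_k$, so $2\theta_k\le32R^2/(\eta^3U_k^2)$. The last sum is thus at most
$$\frac{\sqrt{32\Gamma}}\eta\Big(\frac{32R^2}{\eta^3}\Big)^{p/2}\sum_{k\le K}\frac{U_k-U_{k-1}}{U_k^p}\le\frac{\sqrt{32\Gamma}}\eta\Big(\frac{32R^2}{\eta^3}\Big)^{p/2}\frac{U_K^{1-p}}{1-p}.$$
Substituting $U_K^2\le32R^2/(\eta^3\varepsilon)$ gives $\Phi$.

**Part (c).** For $g\in\partial f(x)$, the hypothesis gives $f(x+w)\le f(x)+\langle g,w\rangle+L\|w\|^{1+\nu}$. Comparing the two models as in A.5, and using $e_k\le2S_k$, we get
$$\|g_k-\tilde g_k\|\le2S_k/t+Lt^\nu\qquad\text{for all }t>0 .$$
The choice $t=(2S_k/L)^{1/(1+\nu)}$ and $8\eta\le1$ yield
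$$\|w_k\|^2\le L^{2/(1+\nu)}S_k^{-\gamma},\qquad\gamma=\frac{1-\nu}{1+\nu}.$$
Let $b=(1+\nu)/(1+3\nu)\in[1/2,1]$, so that $\gamma b+2b(1-\gamma)=1$. Using $\log(1+t)\le2t^b$ and Hölder's inequality,
$$\sum_{k\le K}\log(1+\alpha_k\|w_k\|^2)\le2L^{2b/(1+\nu)}\Big(\sum_{k\le K}\frac{\alpha_k}{S_k}\Big)^{\gamma b}U_K^{2b(1-\gamma)} .$$
By (5), this is at most $2L^{2b/(1+\nu)}(16R^2/\eta^3)^b\varepsilon^{-b(1+\gamma)}\le\Phi$.

**Part (d).** Let $x\in D_{\delta_1}$ and $\|w\|\le\rho:=16\eta r$. Note that $\rho\le r/(M+1)$. The identity
$$x+w=\frac M{M+1}\Big(x+\frac{x-x^\star}M\Big)+\frac1{M+1}\big(x^\star+(M+1)w\big)$$
shows that $x+w\in D_{2\delta_1}$. Every $e$-subgradient at $x$ therefore has norm at most $(2\delta_1+e)/\rho$. Hence $\|g_k-\tilde g_k\|^2\le(32\delta_1^2+2e_k^2)/\rho^2$.

By (2) and Lemma 3, $e_k^2/S_k\le2\delta_1/\eta^3$. Using (5), $\sum_k\alpha_k\le U_K^2$ and $\varepsilon\le\delta_1$, we get
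$$\sum_{k\le K}\alpha_k\|w_k\|^2\le\frac{R^2}{\rho^2}\Big(\frac{128\delta_1^2}{\varepsilon^2}+\frac{64\delta_1}{\eta^5\varepsilon}\Big)\le\frac{R^2\delta_1^2}{\eta^7r^2\varepsilon^2}.$$
The claim follows from (7) and $\det H\le(\operatorname{tr}H/n)^n$. $\blacksquare$

## B Proof of results in Section 3

### B.1 Proof of Proposition 1

Fix $x$ and let $\phi(t)=f(x^\star+t(x-x^\star))-f^\star$. This function is convex and nondecreasing for $t\ge0$. By convexity, for $M\ge1$,
$$\phi(2)\le M\phi(1)\quad\Longrightarrow\quad\phi(1+1/M)\le2\phi(1). \tag{12}$$
This proves item 3.

**Item 1.** If $\phi(1)=0$, then $\phi\equiv0$. Otherwise the polynomial $t\mapsto2\phi((1+t)/2)/\phi(1)-1$ is bounded by $1$ in modulus on $[-1,1]$. Such a polynomial is at most the Chebyshev polynomial $T_d$ on $[1,\infty)$. For $M=2d^2$,
$$T_d(1+2/M)\le\cosh(2d/\sqrt M)=\cosh\sqrt2<3 ,$$
which gives $\phi(1+1/M)\le2\phi(1)$.

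**Item 2.** Since $\nabla f(x^\star)=0$, the function $\phi$ is a sum of first-order Taylor remainders of $|\cdot|^s$, one at each optimal residual. By homogeneity, each is a rescaling of $|t|^s$ or of $\beta(t)=|1+t|^s-1-st$. The ratio $\beta(2t)/\beta(t)$ is continuous for $t\ne0$. It tends to $4$ at zero and to $2^s$ at infinity, so it is bounded. Now apply (12).

**Item 4.** An analytic function that is constant on a segment is constant on the whole line, so the minimizers form an affine subspace. By convexity, $f$ is invariant along that subspace. We may therefore assume that $0$ is the unique minimizer. Then $D_{\delta_1}$ is compact.

For a unit vector $v$, let $\phi_v(t)=f(tv)-f^\star$. Each $\phi_v$ has a nonzero Taylor coefficient. By compactness there are $d$ and $c>0$ such that, for every $v$, the degree-$d$ Taylor polynomial $q_v$ has a coefficient of modulus at least $c$.

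Let $\mu_v(t)=\max_{[0,t]}|q_v|$. Equivalence of norms on polynomials of degree at most $d$ gives $\mu_v(t)\ge c't^d$ for $t\le1$, and $\mu_v(2t)\le c''\mu_v(t)$. Since $\phi_v$ is nondecreasing, $\phi_v(t)=\mu_v(t)+O(t^{d+1})$ uniformly in $v$. Thus $\phi_v(2t)/\phi_v(t)$ is uniformly bounded for small $t$. On the rest of $D_{\delta_1}$ it is bounded by continuity, and (12) applies. $\blacksquare$

### B.2 Proof of Theorem 3

We first work in $\mathbb R^m$, with $x^1=0$ and smoothness constant $L=64m$. A method that stops is regarded as repeating its last query.

**Step 1: Construction.** Put $r_j=32^{-j}$ and $c_0=0$. Split the queries into phases $j=0,1,\dots$ of length $m$.

Let $x$ be the $i$-th query of phase $j$. Among the coordinates not yet chosen in this phase, choose one where $x-c_j$ has the largest modulus. Let $b_{j,i}$ be the corresponding coordinate vector, signed so that $\langle b_{j,i},x-c_j\rangle\ge0$. Define
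$$\ell_{j,i}(y)=r_j\langle b_{j,i},y-c_j\rangle+(2-i/m)r_j^2,\qquad W_j(y)=r_j\|y-c_j\|_\infty-4r_j^2 .$$
At the end of the phase, set
$$F_j=\max\{W_j,\ell_{j,1},\dots,\ell_{j,m}\},\qquad c_{j+1}=c_j-3r_j\sum_ib_{j,i}.$$
The oracle answers the query $x$ with the value and gradient of the Moreau envelope $\min_y\{\hat F(y)+\frac L2\|x-y\|^2\}$, where
$$\hat F=\max\{0,F_0,\dots,F_{j-1},W_j,\ell_{j,1},\dots,\ell_{j,i}\}.$$
Finally, let $F=\max\{0,\sup_jF_j\}$ and let $f$ be its Moreau envelope. Then $f$ is convex and $L$-smooth.

**Step 2: Growth and doubling.** The centers converge to a point $x^\star$ with $\|x^\star-c_j\|_\infty\le4r_j$. Write $d=\|y-x^\star\|_\infty$. The function $F_j$ is $r_j$-Lipschitz in $\|\cdot\|_\infty$, and $F_j(c_{j+1})=-r_j^2$. Therefore
$$r_j(d-8r_j)\le W_j(y)\le F_j(y)\le r_j(d-r_j/2). \tag{13}$$
In particular $F(y)\le\min\{d,d^2\}$, so $f(x^\star)=0=f^\star$.

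If $d\ge16$, then $W_0(y)\ge d/2$. If $0<d<16$, choose $j$ with $d/512<r_j\le d/16$, which gives $W_j(y)\ge d^2/1024$. Hence $F(x^\star+2w)\le4096\,F(x^\star+w)$ for all $w$. Doubling the minimizing displacement in the definition of the envelope gives
$$f(x^\star+2z)\le4096\,f(x^\star+z)\qquad\text{for all }z. \tag{14}$$
By (12), $f$ is $4096$-doubling.

**Step 3: The answers are those of $f$.** Let $y$ be the minimizer used to answer the $i$-th query $x$ of phase $j$. We show that
$$F(y)=\hat F(y)\ge r_j^2/2 .$$
Since $F\ge\hat F$, the point $y$ is then also the minimizer for $F$. So the answer equals $(f(x),\nabla f(x))$, and $f(x)\ge r_j^2/2$.

Suppose first that $\hat F(y)=F_l(y)$ for some $l\le j-2$. Then $F_l(y)\ge0$, so (13) gives $d\ge r_l/2=16r_{l+1}$. It follows that
$$\hat F(y)\ge W_{l+1}(y)\ge r_{l+1}d/2\ge r_jd\ge r_j^2 .$$
By (13), $\hat F(y)$ dominates $F_{j'}(y)$ for every $j'\ge j$.

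Otherwise, every affine piece of $\hat F$ that is active at $y$ has slope of norm at most $32r_j$. Since $L(x-y)\in\partial\hat F(y)$, we get $\|x-y\|\le r_j/(2m)$. Each $\ell_{j,i'}$ therefore changes by at most $r_j^2/(2m)$ between $x$ and $y$. We now check the remaining pieces.

- Since $\ell_{j,i}(x)\ge r_j^2$, we have $\hat F(y)\ge\ell_{j,i}(y)\ge r_j^2/2$.
- For $i'>i$, the choice of coordinate gives $\ell_{j,i'}(x)\le\ell_{j,i}(x)-r_j^2/m$. Hence $\ell_{j,i'}(y)\le\ell_{j,i}(y)$.
- For $j'>j$, (13) gives $F_{j'}(y)\le r_jd/32$. This is at most $r_j^2/2$ if $d\le16r_j$, and at most $W_j(y)$ otherwise.

**Step 4: Scaling.** With $R^2=16m\ge\|x^\star\|^2$ we have $LR^2=1024m^2$. The $k$-th query belongs to phase $j=\lceil k/m\rceil-1$, so its value is at least
$$\frac{r_j^2}2=\frac{LR^2}{2m^2}\,1024^{-\lceil k/m\rceil}.$$
Rescaling the variable and the values gives the same bound for $L=\lambda_m$ and any $R$. Identify $\mathbb R^m$ with the span of the top $m$ eigenvectors of $A$, and let $f$ be constant in the orthogonal directions. The resulting function is $A$-smooth and still satisfies (14). $\blacksquare$
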